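# Query-Key Learning Ranks Relevant Tokens in Self-Attention Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a self-attention layer moves two circuits at once: a query-key circuit, which decides where to attend, and an output-value circuit, which turns the attended tokens into a prediction. Vashisht and Ramaswamy (2026) showed that, on symmetric orthogonal data and from zero initialization, each circuit moves along a line. We determine the long-time behavior of this model for arbitrary class priors, vocabulary sizes and token frequencies, for every learning-rate ratio $r=\eta_{QK}/\eta_{OV}$, and on an open set of initializations containing zero. Every such trajectory sorts the relevant tokens of each class into tiers. A token in tier $k$ has attention score $(k+1)\log\log t+k\log r+\mathrm{const}+o(1)$. The attention on background tokens is asymptotic to $C/(r\log^2t)$, and the attention that leaks to the next lower tier to $C'/(r\log t)$, with explicit constants. For almost every initialization in the set, each tier is a single token, and we identify exactly which rankings have positive probability. In particular, the line of the symmetric solution is unstable.

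## 1 Introduction

Attention weights in transformers (Vaswani et al., 2017) are often read as a record of which tokens a model considers important. Many attention patterns give the same loss, so the optimizer has a large say in which one appears. In a single layer it acts on two matrices (Elhage et al., 2021):

- $W_{QK}$, which gives each token a **score**, and
- $W_{OV}$, which gives each token a **value**.

Vashisht and Ramaswamy (2026) study these matrices on sequences that mix class-specific tokens with background tokens. Their main theorem assumes that all classes and all class-specific tokens are interchangeable and that training starts at zero. It reduces gradient flow to one common value $\mu_{OV}$ and one common score $\mu_{QK}$. They deduce that $\mu_{QK}$ grows like $r\log^2t$ as long as attention is not saturated. This leaves open what happens when frequencies differ, when the initialization is perturbed, and when training continues past saturation.

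We treat all three. Without symmetry, each token has its own score and value, and relevant tokens compete for attention. We prove that the competition settles, and we compute the scores and values up to $o(1)$. At matched loss $\mathcal L$, the mean attention on background tokens is asymptotic to $C/(r\log^2(1/\mathcal L))$. This is the exact form of the principle that faster query-key learning sharpens attention.

The symmetric solution turns out to be exceptional. Even on symmetric data, almost every small perturbation of the zero initialization produces a strict ranking of the relevant tokens. Attention then converges to the highest-ranked token present, and $W_{QK}$ grows in a different direction.

## 2 Related Works

The closest result is Theorem 1 of Vashisht and Ramaswamy (2026), which we recover in Section 5.1. Lu et al. (2021) derive an identity between the score and the embedding norm of a topic word, with one topic word per sentence and the other words treated as frozen. Tian et al. (2023) take infinitely long sequences and a much faster output layer, and find that attention favors frequent class-specific tokens. In an approximate scalar model they obtain growth of order $\log(r\log^2t)$, so the scale $\log\log t$ already appears in their work. Varre et al. (2026) prove that joint training of scores and values makes attention one-hot for a single fixed sequence, and report a rate $O(1/\log^2t)$. In our setting every relevant token must classify some sequence by itself. Values therefore stay within bounded distance of each other, which gives a full hierarchy with two different rates.

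Another line of work describes attention through margin maximization (Tarzanagh et al., 2023; Li et al., 2024; Wu et al., 2025). Its trajectory results hold the output layer fixed, whereas here the values that define the ranking are learned. Several of our tools are borrowed. Splitting the output weights into a $\log t$ term and a bounded remainder follows Soudry et al. (2018), and using $-\log\mathcal L$ as a smoothed margin follows Lyu and Li (2020). The almost-everywhere statement adapts the cone argument of stable manifold theory, which underlies saddle avoidance (Lee et al., 2016), to saddles at infinity.

## 3 Problem Setting

The context $X$ has rows $x_1,\dots,x_{m+n}\in\mathbb R^d$, and the query is $q\in\mathbb R^d$. The attention weights and the logits for $M\ge2$ classes are
$$a=\operatorname{softmax}(XW_{QK}q),\qquad z=W_{OV}X^\top a .$$
We study gradient flow on the population loss $\mathcal L=\mathbb E[-\log\operatorname{softmax}_y(z)]$:
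$$\dot W_{OV}=-\eta_{OV}\nabla_{W_{OV}}\mathcal L,\qquad \dot W_{QK}=-\eta_{QK}\nabla_{W_{QK}}\mathcal L,\qquad r=\eta_{QK}/\eta_{OV}>0 .$$
The flow exists for all $t\ge0$, since $\mathcal L\ge0$ bounds the integral of the squared speed.

Class $y$ has probability $\omega_y>0$, a query $q_y$, and its own finite set $T_y$ of tokens. Token $\tau\in T_y$ has embedding $s_\tau$ and frequency $p_\tau>0$, with $\sum_{\tau\in T_y}p_\tau=1$. Given $y$, the context consists of $m\ge2$ tokens drawn from $T_y$ with these frequencies and $n\ge1$ background tokens drawn from a law $P_0$, all independently. (For $m=1$, relevant tokens never compete.)

**Assumption 1.** The vectors $s_\tau$ are orthonormal.

**Assumption 2.** $P_0$ has finite support and mean zero. The span $\mathcal S$ of its support is orthogonal to every $s_\tau$.

**Assumption 3.** The queries are nonzero, and any two are equal or orthogonal.

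Put $N=\sum_y|T_y|$ and $\kappa=M/(M-1)$. For $\tau\in T_y$, define the score $u_\tau$, the value $v_\tau$ and a vector $\xi_\tau\perp\{e_y,\mathbf 1\}$ by
$$u_\tau=s_\tau^\top W_{QK}q_y,\qquad W_{OV}s_\tau\in v_\tau\big(e_y-\tfrac1M\mathbf 1\big)+\xi_\tau+\mathbb R\mathbf 1 .$$
Let $V_0$ be the restriction of $W_{OV}$ to $\mathcal S$. For each distinct query $q$, let $h_q$ be the projection of $W_{QK}q$ onto $\mathcal S$. The loss depends only on $\Theta=(v,\xi,V_0,u,h)$, and the remaining components of the matrices do not move.

We write $a_\tau$ for the total attention on the copies of $\tau$ in a sequence, $a(B)=\sum_{\tau\in B}a_\tau$, and $\alpha=a(T_y)$. Thus $1-\alpha$ is the attention on the background.

## 4 Output-Value Equilibrium under a Fixed Ranking

A **tiering** partitions each $T_y$ into nonempty tiers $B_1,\dots,B_K$, listed from lowest to highest. We suppress the dependence on $y$. A **ranking** is a tiering whose tiers are single tokens. For a sequence, $\mathrm{top}$ is the index of the highest tier present. Set
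$$\pi_k=\mathbb P(\mathrm{top}=k\mid y)=p(B_{\le k})^m-p(B_{<k})^m,\qquad \bar\pi_k=\frac{\pi_k}{|B_k|},$$
$$\Delta_k=\log\frac{\bar\pi_k}{\bar\pi_{k-1}}\quad(k\ge2),\qquad F_k=\sum_{j\ge k}(j+1)|B_j| .$$
The tiering is **admissible** if $\bar\pi_1<\dots<\bar\pi_K$ in every class. Ranking the tokens by increasing frequency is always admissible, by strict convexity of $x^m$.

The following picture motivates the definition and is not used in the proofs. Freeze attention on the top tier of each sequence. A token of $B_k$ then receives a gradient proportional to $\bar\pi_ke^{-v_\tau}$, so its value settles at $\log t+\log\bar\pi_k+\mathrm{const}$. Once attention is released, it moves toward higher values. The tiering should therefore persist only if $\bar\pi_k$ increases with $k$.

## 5 Optimization Trajectories without Symmetry

Let $\mathcal U_0$ be the subspace of parameters with $V_0=0$ and $h=0$. Scores and values of relevant tokens are unrestricted in $\mathcal U_0$.

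**Proposition 1.** *The subspace $\mathcal U_0$ is invariant, and the flow on it does not depend on $P_0$. From zero initialization,*
$$W_{OV}=\sum_y\sum_{\tau\in T_y}v_\tau\big(e_y-\tfrac1M\mathbf 1\big)s_\tau^\top,\qquad W_{QK}=\sum_y\sum_{\tau\in T_y}u_\tau\frac{s_\tau q_y^\top}{|q_y|^2},$$
*where, with $\bar v=\sum_\tau a_\tau v_\tau$ and $g=(M-1)/(e^{\bar v}+M-1)$,*
$$\dot v_\tau=\kappa\eta_{OV}\,\mathbb E[g\,a_\tau],\qquad \dot u_\tau=\eta_{QK}|q_y|^2\,\mathbb E[g\,a_\tau(v_\tau-\bar v)].\tag{1}$$

A random initialization need not lie in $\mathcal U_0$, so we use a larger set. Let $\mathcal U$ be the set of initializations from which $\mathcal L\to0$ and $V_0$ stays bounded.

**Lemma 1.** *For every $r>0$, the set $\mathcal U$ is open in the full parameter space and contains $\mathcal U_0$.*

In particular, $\mathcal U$ contains all sufficiently small initializations. Our main result describes every trajectory that starts in $\mathcal U$.

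**Theorem 1 (Parameter trajectories).** *For every $r>0$ and every initialization in $\mathcal U$, there is an admissible tiering such that the following hold as $t\to\infty$, for every class $y$ and every $\tau\in B_k$.*

*(a) The loss satisfies $\mathcal L\sim N/(\kappa\eta_{OV}t)$. Moreover $\xi\to0$ and*
$$v_\tau=\log(M\omega_y\bar\pi_k\,\eta_{OV}t)+o(1).$$

*(b) We have $h\to0$ and*
$$u_\tau=(k+1)\log\log t+k\log r+c_\tau+o(1),$$
*where $c_\tau$ depends only on the data distribution and the tiering.*

*(c) The attention on the background satisfies*
$$\mathbb E[1-\alpha\mid y]\sim\frac{\kappa\,\bar\pi_1F_1}{|q_y|^2}\cdot\frac1{r\log^2t},$$
*and for $k\ge2$,*
$$\mathbb E[a(B_{k-1})\mid y,\ \mathrm{top}=k]\sim\frac{\kappa F_k}{|q_y|^2|B_k|\Delta_k}\cdot\frac1{r\log t}.$$

By (a), $\log t$ may be replaced by $\log(1/\mathcal L)$ in (b) and (c), so the theorem compares runs at matched loss. The constants in (c) range over a finite set that does not depend on $r$. By (b), a token lying $i$ tiers below the top of its sequence receives attention of order $(r\log t)^{-i}$.

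The next result says which tierings are typical.

**Theorem 2 (Typical trajectories).** *For Lebesgue-almost every initialization in $\mathcal U$, the tiering of Theorem 1 is a ranking. Conversely, every admissible ranking is reached from a nonempty open subset of $\mathcal U$.*

Typically, then, attention in each sequence converges to the copies of one token. That token need not be the most frequent one. For $m=2$ and frequencies $0.7$ and $0.3$, both orders are admissible, since $0.7^2<1-0.7^2$.

### 5.1 Symmetric Orthogonal Data Setting

Take $\omega_y=1/M$, $|T_y|=b$, $p_\tau=1/b$ and $q_y=b^{-1}\sum_{\tau\in T_y}s_\tau$. This is the query that Vashisht and Ramaswamy (2026) substitute in their proof. Drawing the query uniformly from $T_y$ gives the same trajectory from zero, because $W_{QK}s_\tau=W_{QK}q_y$ for all $\tau\in T_y$ along it.

From zero initialization, symmetry gives $v_\tau=\mu_{OV}$ and $u_\tau=\mu_{QK}$ for all $\tau$. Proposition 1 then becomes their Theorem 1:
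$$\dot\mu_{OV}=\frac{\eta_{OV}\alpha}{b(e^{\alpha\mu_{OV}}+M-1)},\qquad \dot\mu_{QK}=\frac{\eta_{QK}(M-1)\alpha(1-\alpha)\mu_{OV}}{Mb^2(e^{\alpha\mu_{OV}}+M-1)} .$$
This trajectory has one tier per class, with $\bar\pi_1=1/b$ and $F_1=2b$. Every ranking is admissible, with $\bar\pi_1=b^{-m}$ and $F_1=b(b+3)/2$. Substituting these values in Theorems 1 and 2 gives the following.

**Corollary 1 (Growth rates after saturation).** *Let $b\ge2$. From zero initialization,*
$$\mu_{QK}\sim2\log\log t,\qquad 1-\alpha\sim\frac{2\kappa b}{r\log^2t}.$$
*From almost every initialization in a neighborhood of zero, the $b$ scores of each class, divided by $\log\log t$, converge to $2,3,\dots,b+1$ in some order, and*
$$\mathbb E[1-\alpha]\sim\frac{b+3}{4b^{m-1}}\cdot\frac{2\kappa b}{r\log^2t}.$$

The output-value direction and the factor $1/r$ thus survive a perturbation, while the query-key direction and the constant do not. As a check, the two scalar equations have the first integral
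$$\mu_{QK}+\frac mn\big(e^{\mu_{QK}}-1\big)=\frac{r\mu_{OV}^2}{2\kappa b},$$
which has the form found by Lu et al. (2021) and gives the first display of the corollary directly.

## 6 Conclusion

We obtained the long-time behavior of jointly trained query-key and output-value circuits without symmetry among tokens or classes. Training typically orders the relevant tokens, and each step down the order costs a factor of order $r\log t$ in attention. Sharp attention on one token can therefore coexist with vanishing attention on an equally informative one.

## 7 Limitations

We treat population gradient flow, collapsed matrices, orthonormal relevant tokens and one fixed query per class. The expansions are asymptotic for fixed $r$. They involve rare sequences and may become accurate only at very small loss. We do not describe trajectories outside $\mathcal U$, and we give no formula for the tiering selected by a given initialization.

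## A Supplementary Material

### A.1 Gradients

A *sequence* is a pair $(X,y)$ of positive probability, and there are finitely many. It is *pure in $\tau$* if all its class-specific tokens equal $\tau$. Sums marked "bg" run over background positions. Positive constants $c,C$ may change from line to line.

The *margins* of a sequence are, for $l\ne y$,
$$z_y-z_l=\sum_\tau a_\tau(v_\tau-\xi_{\tau,l})+\sum_{\rm bg}a_j(e_y-e_l)^\top V_0x_j.\tag{2}$$
Put $\Omega=\sum_{l\ne y}e^{-(z_y-z_l)}$. The loss of the sequence is $\ell=\log(1+\Omega)$, and $-\nabla_z\ell=g(e_y-\psi)$. Here $g=\Omega/(1+\Omega)$, and $\psi$ is the softmax of $z$ over the wrong classes. Let $\psi^\circ$ be uniform on the wrong classes.

Define $\zeta_j=(e_y-\psi)^\top W_{OV}x_j$. At a copy of $\tau$ this equals $\zeta_\tau=v_\tau-\psi^\top\xi_\tau$. The number $\bar\zeta=\sum_ja_j\zeta_j$ is an average of the margins.

With $\lambda=-\log\mathcal L$ and $\langle f\rangle=\mathbb E[gf]/\mathcal L$, the chain rule gives
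$$\begin{gathered}\partial_{v_\tau}\lambda=\langle a_\tau\rangle,\qquad \partial_{\xi_\tau}\lambda=-\langle a_\tau(\psi-\psi^\circ)\rangle,\qquad \partial_{u_\tau}\lambda=\langle a_\tau(\zeta_\tau-\bar\zeta)\rangle,\\ \partial_{V_0}\lambda=\Big\langle(e_y-\psi)\sum_{\rm bg}a_jx_j^\top\Big\rangle,\qquad \partial_{h_q}\lambda=\Big\langle\mathbb 1_{q_y=q}\sum_{\rm bg}a_j(\zeta_j-\bar\zeta)x_j\Big\rangle.\end{gathered}\tag{3}$$

Introduce the clock $\sigma$ by $\sigma(0)=0$ and $d\sigma/dt=\kappa\eta_{OV}\mathcal L/N$. Primes denote derivatives in $\sigma$. By Assumptions 1–3,
$$\Theta'=P\nabla\lambda(\Theta),\tag{4}$$
where $P$ is constant and diagonal. Its entries are $N$ on $v$, $N/\kappa$ on $\xi$ and $V_0$, and $\gamma_y=rN|q_y|^2/\kappa$ on $h_{q_y}$ and on $u_\tau$ for $\tau\in T_y$. Also,
$$\frac d{dt}\frac1{\mathcal L}=\frac{\kappa\eta_{OV}}N\,\lambda'.\tag{5}$$

### A.2 A Dissipation Inequality

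Let $\mu=N^{-1}\sum_\tau v_\tau$ and $\varepsilon=\langle1-\alpha\rangle$. Let $\beta=\sqrt2\|V_0\|_F\max_\nu|\nu|$, where $\nu$ ranges over the support of $P_0$. Then $\beta$ bounds both $|\zeta_j|$ and $|(e_y-e_l)^\top V_0x_j|$ at background positions. By (3) and (4),
$$\mu'=\langle\alpha\rangle,\qquad\lambda'=\langle\alpha\rangle^2+D,$$
where $D$ is $N\sum_\tau(\langle a_\tau\rangle-\langle\alpha\rangle/N)^2$ plus the $P$-weighted squared norm of the gradient of $\lambda$ in $(\xi,V_0,u,h)$.

**Lemma 2.** *There are constants $\lambda_0,C_0,c,C$, depending only on the data and $r$, such that the following hold in $\mathcal R=\{\lambda\ge\lambda_0,\ \beta\le\lambda/4\}$.*

*(i) For $\tau\in T_y$ and $l\ne y$, we have $v_\tau-\xi_{\tau,l}\ge\lambda-C_0$. Hence $v_\tau\ge\lambda-C_0>\beta$.*

*(ii) We have $D\ge c\lambda^2\varepsilon^2$, $\lambda'\ge1/4$ and $(\mu-\lambda)'\le-D/2+C/\lambda^2$.*

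*(iii) A trajectory that meets $\mathcal G=\{\lambda>\lambda_0,\ \beta<\lambda/8,\ \mu<2\lambda\}$ stays in $\mathcal R$ afterwards, and its initialization is in $\mathcal U$.*

*Proof.* When $\mathcal L\le1$, every sequence has $\ell\le C\mathcal L$, so $g$, $\ell$ and $\Omega$ agree up to factors $1+O(\mathcal L)$. Hence all margins, and $\bar\zeta$, are at least $\lambda-C_0$. Also $1-C\mathcal L\le\langle1\rangle\le1$, because $g\le\ell$. Take $\lambda_0\ge4C_0$, so that $\lambda-C_0-\beta\ge\lambda/2$ in $\mathcal R$.

(i) In a sequence pure in $\tau$, the margin (2) is an average of $v_\tau-\xi_{\tau,l}$ and numbers at most $\beta<\lambda-C_0$. This gives the first inequality. Averaging over $l$ gives the second.

(ii) Since $\sum_ja_j(\zeta_j-\bar\zeta)=0$,
$$\sum_\tau\partial_{u_\tau}\lambda=\Big\langle\sum_{\rm bg}a_j(\bar\zeta-\zeta_j)\Big\rangle\ge\frac{\lambda\varepsilon}2 .$$
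Cauchy–Schwarz gives $D\ge c\lambda^2\varepsilon^2$. For large $\lambda_0$, we have $\langle\alpha\rangle\ge1/2$ if $\varepsilon\le1/4$, and $D\ge1/4$ otherwise. So $\lambda'\ge1/4$. Finally,
$$(\mu-\lambda)'=\langle\alpha\rangle(1-\langle\alpha\rangle)-D\le\varepsilon+C\mathcal L-D,$$
where $\varepsilon\le C\sqrt D/\lambda\le D/2+C/\lambda^2$ and $\mathcal L\le C/\lambda^2$.

On an interval $[\sigma_0,\sigma]$ spent in $\mathcal R$, part (ii) gives $\int\lambda^{-2}\le4/\lambda(\sigma_0)$ and
$$(\mu-\lambda)(\sigma)+\frac12\int_{\sigma_0}^\sigma D\le(\mu-\lambda)(\sigma_0)+\frac C{\lambda(\sigma_0)}.\tag{6}$$

(iii) Suppose that $\Theta(\sigma_0)\in\mathcal G$. While the trajectory stays in $\mathcal R$, (i) and (6) give $\int D\le C\lambda(\sigma_0)$. By (3),
$$\beta(\sigma)-\beta(\sigma_0)\le C\int\varepsilon\le C\Big(\int D\Big)^{1/2}\Big(\int\lambda^{-2}\Big)^{1/2}\le C_1,$$
where $C_1$ does not depend on $\lambda_0$. Take $\lambda_0\ge8C_1$. Then $\beta<\lambda(\sigma_0)/4$ throughout. Since $\lambda$ increases, the trajectory never leaves $\mathcal R$. So $V_0$ is bounded, and $\mathcal L\to0$ by (5). ∎

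## B Theorem 1 Proof

Fix an initialization in $\mathcal U$. Its trajectory eventually stays in $\mathcal R$. Constants in $O(\cdot)$ may now depend on the trajectory, and all statements concern large times.

### B.1 Basic Estimates

Since $\lambda\to\infty$, $\lambda\le\mu+C_0$ and $\mu'\le1$, we have $\sigma\to\infty$. By Lemma 2 and (6), $\mu-\lambda$ is bounded and $\int D<\infty$. The bound $\varepsilon\le D/2+C/\lambda^2$ gives $\int\varepsilon<\infty$. As $\mu'=1-\varepsilon-O(\mathcal L)$, both $\mu$ and $\lambda$ equal $\sigma+O(1)$.

Put $w_\tau=v_\tau-\lambda$. These numbers are bounded below and have bounded mean, so they are bounded. The entries of $\xi_\tau$ are bounded above by Lemma 2(i) and sum to zero, so they are bounded too. Each margin is now $\alpha\lambda+O(1)$, and it is at least $\lambda-C_0$. Hence $\lambda(1-\alpha)=O(1)$ and $g/\mathcal L\asymp1$ in every sequence.

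Consider the bounded list consisting of $w,\xi,V_0,\mathcal L$, all attention weights in all sequences, and the products $\lambda a_j$ at background positions. By (2), each margin minus $\lambda$ is a polynomial in this list. By (3), $\nabla\lambda$ is then a smooth function of the list. So $\Theta'$, $\lambda'$ and all $(\log a_j)'$ are bounded, and every entry of the list is Lipschitz in $\sigma$. Thus $D$ is Lipschitz and integrable, which forces $D\to0$.

We claim that, in every sequence and for all $\tau,\tau'$ in the same class,
$$\lambda(1-\alpha)=O(\sqrt D),\qquad|\xi|=O(\sqrt D),\qquad e^{-|u_\tau-u_{\tau'}|}|v_\tau-v_{\tau'}|=O(\sqrt D).\tag{7}$$

The first bound follows from Lemma 2(ii) and $g/\mathcal L\asymp1$.

For the second, let $\bar\xi=\sum_\tau a_\tau\xi_\tau$. On the wrong classes, $\psi=\operatorname{softmax}(\bar\xi)+O(1-\alpha)$. A bounded vector $x$ with zero sum satisfies
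$$\operatorname{softmax}(x)^\top x=\int_0^1\operatorname{Var}_{\operatorname{softmax}(sx)}(x)\,ds\ge c|x|^2.\tag{8}$$
Pure sequences give $\langle|\bar\xi|^2\rangle\ge c|\xi|^2$. Therefore
$$C|\xi|\sqrt D\ge-\xi\cdot\partial_\xi\lambda=\langle\psi^\top\bar\xi\rangle\ge c|\xi|^2-C|\xi|\sqrt D .$$

For the third, the first two bounds give
$$\partial_{u_\tau}\lambda=\sum_{\tau'}\langle a_\tau a_{\tau'}\rangle(v_\tau-v_{\tau'})+O(\sqrt D).$$
Sum this over the tokens whose value is at least a given threshold. Terms inside that set cancel, and the other terms are nonnegative. So $\langle a_\tau a_{\tau'}\rangle|v_\tau-v_{\tau'}|=O(\sqrt D)$ for each pair. A sequence containing $\tau$, $\tau'$ and no other class-specific token shows that $\langle a_\tau a_{\tau'}\rangle\ge ce^{-|u_\tau-u_{\tau'}|}$. This proves (7).

It follows that $\langle\alpha\rangle\to1$, $\langle a_\tau\rangle\to1/N$ and $\lambda'\to1$. By (5),
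$$\lambda=\log(\kappa\eta_{OV}t/N)+o(1),\qquad\sigma=\log t+O(1).\tag{9}$$
Applying (7) to pure sequences gives, for $\tau\in T_y$ and every background token $\nu$,
$$\lambda e^{h_{q_y}^\top\nu-u_\tau}=O(\sqrt D),\qquad\text{and hence}\qquad u_\tau-\log\sigma\to\infty.\tag{10}$$
The second statement holds because $h_{q_y}^\top\nu\ge0$ for some $\nu$, by the zero mean of $P_0$.

### B.2 Formation of Tiers

Consider the curve formed by $w$ and the within-class differences $u_\tau-u_{\tau'}\in[-\infty,\infty]$. It lies in a compact metric space. Take any limit point. It defines a tiering: two tokens share a tier if their limiting difference is finite, and the infinite differences order the tiers.

At this limit point, attention is supported on the top tier of each sequence. By (7), $w$ has a constant value $w_k^*$ on $B_k$, and $g/\mathcal L$ tends to
$$\varrho=(M-1)e^{-w^*_{\rm top}}.$$
The relation $\langle a_\tau\rangle\to1/N$ becomes $\omega_y(M-1)e^{-w_k^*}\mathbb E[a_\tau\mid y]=1/N$ for $\tau\in B_k$. Summing over $B_k$ yields
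$$w_k^*=\log\big(N(M-1)\omega_y\bar\pi_k\big),\qquad\mathbb E[a_\tau\mid y]=\bar\pi_k.\tag{11}$$

If $m_\tau$ counts the copies of $\tau$, the second equation prescribes the gradient of
$$(u_\tau)_{\tau\in B_k}\mapsto\mathbb E\Big[\mathbb 1_{\mathrm{top}=k}\log\sum_{\tau\in B_k}m_\tau e^{u_\tau}\,\Big|\,y\Big].$$
This function is strictly convex modulo constant vectors, because any two tokens of $B_k$ occur together in a sequence with top $k$. So the tiering determines the score differences inside each tier, and hence the whole limit point.

There are therefore finitely many limit points. The limit set of a continuous curve in a compact metric space is connected, so the curve converges. Equations (7), (9) and (11) give part (a).

Write $\mathbb E^*f=\mathbb E[\varrho f]$. By (11), this is an expectation under a probability law, and
$$\mathbb P^*(y,\ \mathrm{top}=k)=|B_k|/N,\qquad\mathbb E^*a_\tau\to1/N.\tag{12}$$

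### B.3 Background Scores

For a class $y$, define the *flux* $J_k=\sum_{\tau\in B_{\ge k}}u_\tau'$. By (3),
$$J_1=\gamma_y\Big\langle\mathbb 1_y\sum_{\rm bg}a_j(\bar\zeta-\zeta_j)\Big\rangle>0,$$
and $\int J_1=\infty$ by (10). With $Z=\sum_\tau m_\tau e^{u_\tau}$ and $q=q_y$, each summand satisfies
$$\frac g{\mathcal L}a_j(\bar\zeta-\zeta_j)=(1+o(1))\frac{\varrho\sigma}Ze^{h_q^\top x_j}.$$
The factor $\varrho/Z$ is independent of the background tokens. Comparing with the formula for $\partial_{h_q}\lambda$ gives
$$h_q'=-\Big(\sum_{y:\,q_y=q}J_1^{(y)}\Big)\big(\nabla\Psi(h_q)+o(1)\big),\qquad\Psi(h)=\log\mathbb E_{\nu\sim P_0}e^{h^\top\nu}.$$
The function $\Psi$ is strictly convex on $\mathcal S$, and $\nabla\Psi(0)=0$. So for each $\eta>0$ there is $c_\eta>0$ with $h^\top\nabla\Psi(h)\ge c_\eta|h|$ whenever $|h|\ge\eta$. Eventually $|h_q|'\le-c_\eta J_1/2$ whenever $|h_q|\ge\eta$. Hence $h_q\to0$.

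### B.4 Flux between Tiers

Let $U_k$ and $\hat v_k$ be the means of $u$ and $v$ over $B_k$. Put
$$\mathcal E=\sqrt D+1/\sigma,\qquad\theta_k=e^{-(U_k-U_{k-1})}\quad(k\ge2).$$
Both tend to zero. By (7) and (11),
$$v_\tau-\hat v_k=O(\mathcal E)\ \ (\tau\in B_k),\qquad\theta_k|\hat v_k-\hat v_{k-1}|=O(\mathcal E),\qquad\hat v_k-\hat v_{k-1}\to\Delta_k.\tag{13}$$

Let $A_1=\mathbb E[1-\alpha\mid y,\mathrm{top}=1]$, and let $A_k=\mathbb E[a(B_{k-1})\mid y,\mathrm{top}=k]$ for $k\ge2$. Since score differences inside tiers converge and $h\to0$,
$$A_1\sim\Gamma_1e^{-U_1},\qquad A_k\sim\Gamma_k\theta_k,\tag{14}$$
where the constants $\Gamma_k>0$ depend only on the data and the tiering. A sequence with top $k$ has $1-\alpha=O(e^{-U_k})$, so sequences with top $1$ dominate the background attention. By (12),
$$\mathbb E[1-\alpha\mid y]\sim\pi_1A_1,\qquad J_1\sim\gamma_y\frac{|B_1|}N\sigma A_1.\tag{15}$$

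For $k\ge2$ we claim that
$$\frac{J_k}{\gamma_y}=\frac{|B_k|}NA_k(\hat v_k-\hat v_{k-1})+o\big(\min\{\theta_k,\mathcal E\}\big).\tag{16}$$
By (3), the left side is the $\langle\cdot\rangle$-average of the sum of $a_\tau a_j(\zeta_\tau-\zeta_j)$ over $\tau\in B_{\ge k}$ and positions $j$ holding no token of $B_{\ge k}$. There are three kinds of terms.

- Background positions contribute $O(\mathcal E\theta_k)$, by (10) applied to a token of $B_1$.
- For $\tau\in B_i$ and $\tau'\in B_{i'}$ with $i'<k\le i$, we have $a_\tau a_{\tau'}=O(\theta_{i'+1}\cdots\theta_i)$ and $\zeta_\tau-\zeta_{\tau'}=\hat v_i-\hat v_{i'}+O(\mathcal E)$. If $i-i'\ge2$, the product has at least two factors, so the term is $o(\theta_k)$. Telescoping $\hat v_i-\hat v_{i'}$ and using (13) shows that it is also $o(\mathcal E)$.
- The pairs with $(i,i')=(k,k-1)$ have total weight $\langle a(B_k)a(B_{k-1})\rangle=|B_k|A_k/N+o(\theta_k)$, by (12). With (13), they give the main term and an error of the stated size.

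### B.5 Admissibility

If $\Delta_k<0$, then (14) and (16) make $J_k$ eventually negative. This contradicts $u_\tau\to\infty$. It remains to exclude *ties*, meaning pairs $(y,k)$ with $\Delta_k=0$.

Write $w_\tau=w_k^*+R+\delta_\tau$ for $\tau\in B_k$, where the scalar $R$ is chosen so that the $N$ numbers $\delta_\tau$ sum to zero. Then $R\to0$ and $\delta\to0$, and $R$ differs from $\mu-\lambda$ by a constant. Put
$$Y=\sum_\tau a_\tau\delta_\tau,\qquad I=\langle Y\rangle,\qquad f(s)=\log\mathbb E^*e^{-sY}.$$
Since $\sum_\tau\delta_\tau=0$ and $v_\tau'=N\langle a_\tau\rangle$,
$$I=\frac{(|\delta|^2)'}{2N},\qquad I=O(|\delta|\sqrt D)=o(\mathcal E).\tag{17}$$

By (7), a token whose limit $w^*$ differs from $w^*_{\rm top}$ receives attention $O(\mathcal E)$. So each margin is $\lambda+w^*_{\rm top}+R+Y+O(\mathcal E)$, and
$$g/\mathcal L=\varrho\exp\big(-R-Y+O(\mathcal E)\big).$$
Together with $\langle1\rangle=1+O(\mathcal L)$, this gives
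$$R=f(1)+O(\mathcal E),\qquad I=-\partial_sf(1)+o(\mathcal E).$$
The function $f$ is convex and $f(0)=0$, so $\partial_sf(0)\le f(1)\le\partial_sf(1)$. Hence
$$R\le C\mathcal E,\qquad I\le\mathbb E^*Y+o(\mathcal E).\tag{18}$$

**The first inequality in (18) controls the integral of $\mathcal E$.** By Lemma 2(ii), $R'\le-D/2+C_2/\sigma^2$ for some $C_2>0$. So $\tilde R=R+2C_2/\sigma$ satisfies $\tilde R'\le-c\mathcal E^2$. It decreases to zero and is therefore positive. Since $\tilde R\le C\mathcal E$, we get $\tilde R'\le-c\tilde R^2$, and so $\tilde R\le C/\sigma$. It follows that $\int_\sigma^\infty\mathcal E^2\le C/\sigma$. Cauchy–Schwarz gives $\int_\sigma^{2\sigma}\mathcal E\le C$, and summing over dyadic intervals gives
$$\int^\sigma\mathcal E=O(\log\sigma).\tag{19}$$

**The second inequality in (18) controls the flux through ties.** Let $\hat\delta_k$ be the mean of $\delta$ over $B_k$. Replacing each $\delta_\tau$ by its tier mean changes $\mathbb E^*Y$ by
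$$\sum_{y,k}\sum_{\tau\in B_k}(\delta_\tau-\hat\delta_k)\big(\mathbb E^*a_\tau-1/N\big)=o(\mathcal E),$$
by (12) and (13). Also $\mathbb E^*\hat\delta_{\rm top}=0$ by (12), so $\mathbb E^*[\alpha\hat\delta_{\rm top}]=o(\mathcal E)$. Thus
$$\mathbb E^*Y=\mathbb E^*\sum_{i<\mathrm{top}}a(B_i)(\hat\delta_i-\hat\delta_{\rm top})+o(\mathcal E).$$

At a tie, $\hat\delta_k-\hat\delta_{k-1}=\hat v_k-\hat v_{k-1}$, so $\theta_k|\hat\delta_k-\hat\delta_{k-1}|=O(\mathcal E)$ by (13). Elsewhere $\theta_k=O(\mathcal E)$, and the same product is $o(\mathcal E)$. Terms with $i\le\mathrm{top}-2$ carry at least two factors $\theta$, so they are $o(\mathcal E)$ by telescoping. Using (12) and then (16),
$$\mathbb E^*Y=-\sum_{\rm ties}\frac{|B_k|}NA_k(\hat v_k-\hat v_{k-1})+o(\mathcal E)=-\sum_{\rm ties}\frac{J_k}{\gamma_y}+o(\mathcal E).$$

By (18), $\sum_{\rm ties}J_k/\gamma_y\le-I+o(\mathcal E)$. Integrating with (17) and (19),
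$$\sum_{\rm ties}\frac1{\gamma_y}\sum_{\tau\in B_{\ge k}}u_\tau\le o(\log\sigma).$$
If a tie exists, this contradicts (10). So the tiering is admissible.

### B.6 Exact Rates

Set $U_0=\log\sigma$. By (14)–(16) and admissibility, for every $k\ge1$,
$$J_k\sim r\Lambda_ke^{-(U_k-U_{k-1})},$$
where $\Lambda_k>0$ depends only on the data and the tiering. Define $\phi_k$ by $r\Lambda_ke^{-(U_k-U_{k-1})}=F_ke^{-\phi_k}/\sigma$, and put $\Phi_k=\phi_1+\dots+\phi_k$. Then
$$U_k=(k+1)\log\sigma+k\log r+\sum_{j\le k}\log\frac{\Lambda_j}{F_j}+\Phi_k.\tag{20}$$
Since $J_k=\sum_{j\ge k}|B_j|U_j'$, we have $\sum_{j\ge k}|B_j|\Phi_j'=J_k-F_k/\sigma$. The positive definite form $Q=\frac12\sum_j|B_j|\Phi_j^2$ of the vector $\phi$ therefore satisfies
$$Q'=\sum_k\phi_k\sum_{j\ge k}|B_j|\Phi_j'=\frac1\sigma\sum_kF_k\phi_k\big(e^{-\phi_k+o(1)}-1\big).$$

A summand can be positive only when $|\phi_k|$ is smaller than the modulus of the error in its exponent, and then the summand is $o(1)$. When $|\phi_k|\ge\eta>0$, the summand is eventually at most $-c_\eta<0$. So for each $\eta>0$ there is $c>0$ such that eventually $Q'\le-c/\sigma$ whenever $Q\ge\eta$. Since $\int d\sigma/\sigma=\infty$, we conclude that $Q\to0$.

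Equations (9) and (20), with the convergence of $u_\tau-U_k$ from Section B.2 and $h\to0$, give part (b). They also give $J_k\sim F_k/\sigma$. Substituting this in (15) and (16),
$$A_1\sim\frac{NF_1}{\gamma_y|B_1|\sigma^2},\qquad A_k\sim\frac{NF_k}{\gamma_y|B_k|\Delta_k\sigma}\quad(k\ge2).$$
Since $N/\gamma_y=\kappa/(r|q_y|^2)$ and $\mathbb E[1-\alpha\mid y]\sim\pi_1A_1$, this is part (c). ∎

## C Theorem 2 Proof

### C.1 Tiers Are Almost Always Single Tokens

Fix a tiering that is reached by some trajectory and has a tier with at least two tokens. By Section B.2, it determines the limits of $v_\tau-\mu$ and of the score differences inside tiers. For $\eta>0$, let $\mathcal K_\sigma$ be the set of $\Theta$ satisfying these conditions:

- $\sigma/2\le\mu\le2\sigma$, $\|V_0\|_F\le\sigma$, $|h|\le1$ and $|\xi|\le\eta$.
- Each $v_\tau-\mu$ and each score difference inside a tier is within $\eta$ of its limit.
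- $u_\tau\ge\log\sigma+1/\eta$ for all $\tau$, and $u_\tau-u_{\tau'}\ge1/\eta$ whenever $\tau$ lies in a higher tier of the same class than $\tau'$.

The set $\mathcal K_\sigma$ is convex. By Appendix B, every trajectory with this tiering has $|\Theta(\sigma)|=O(\sigma)$ and satisfies $\Theta(\sigma)\in\mathcal K_\sigma$ for all large $\sigma$.

**The Hessian on $\mathcal K_\sigma$.** Let $a^0$ be the softmax restricted to the top tier of a sequence, and define
$$\lambda^\infty=-\log\mathbb E\sum_{l\ne y}\exp\Big(-\sum_\tau a^0_\tau(v_\tau-\xi_{\tau,l})\Big).$$
On $\mathcal K_\sigma$, the functions $a_\tau-a_\tau^0$, and $\sigma a_j$ at background positions, are $O(e^{-1/\eta})$ together with their first two derivatives in $\Theta$. Write a margin minus $\mu$ as
$$\sum_\tau a_\tau(v_\tau-\mu-\xi_{\tau,l})+\sum_{\rm bg}a_j\big((e_y-e_l)^\top V_0x_j-\mu\big).$$
Replacing $a$ by $a^0$ changes this by $O(e^{-1/\eta})$ in $C^2$. Also $\ell/\Omega=1+O(e^{-\sigma/2})$ in $C^2$. The Hessian of $\lambda^\infty$ depends only on $v-\mu\mathbf 1$, $\xi$ and the score differences inside tiers. If $H$ is its value at the limit, then uniformly on $\mathcal K_\sigma$,
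$$\nabla^2\lambda=H+O(\eta+e^{-\sigma/2}).\tag{21}$$

When $v$ is constant on tiers and $\xi=0$, the function $\lambda^\infty$ does not depend on $u$. So the $uu$ block of $H$ vanishes. For $\tau$ in a tier with at least two tokens,
$$H_{v_\tau u_\tau}=\partial_{u_\tau}\mathbb E^*a_\tau^0=\mathbb E^*[a_\tau^0(1-a_\tau^0)]>0 .$$
The corresponding $2\times2$ principal minor is negative, so $H$ has a positive eigenvalue.

**The cone argument.** Rescale the coordinates so that $P$ in (4) is the identity. This preserves the number of positive eigenvalues of $H$. Let $E_+$ be the span of the eigenvectors with positive eigenvalue, let $\chi$ be the least such eigenvalue, and let $E_-=E_+^\perp$. Fix $\eta$ and $\sigma_0$ so that the error in (21) has norm at most $\chi/8$ for $\sigma\ge\sigma_0$.

For an integer $i\ge\sigma_0$, let $\mathcal Z_i$ consist of the values $\Theta(i)$ of those solutions of (4) that satisfy $|\Theta(\sigma)|=O(\sigma)$ and $\Theta(\sigma)\in\mathcal K_\sigma$ for all $\sigma\ge i$. Let $x=x_++x_-$ be the difference of two such solutions. By convexity of $\mathcal K_\sigma$, we have $x'=(H+E(\sigma))x$ with $\|E(\sigma)\|\le\chi/8$. While $|x_+|>|x_-|$,
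$$\big(|x_+|^2-|x_-|^2\big)'\ge2\chi|x_+|^2-\frac\chi4|x|^2\ge\chi\big(|x_+|^2-|x_-|^2\big).$$
If $|x_+|>|x_-|$ at time $i$, then $x$ grows exponentially, contradicting $|x|=O(\sigma)$. So $\mathcal Z_i$ is a $1$-Lipschitz graph over a subset of the proper subspace $E_-$, and it has measure zero.

The time-$i$ map of (4) is a diffeomorphism from an open set onto its image, so the preimage of $\mathcal Z_i$ is null. Every initialization with our tiering lies in one of these countably many preimages. There are finitely many tierings, and $\Theta$ is a surjective linear function of $(W_{OV},W_{QK})$. This proves the first assertion.

### C.2 Every Admissible Ranking Occurs

Fix an admissible ranking, and let $\mathrm{top}$ also denote the highest-ranked token present. Define $w^*$ by (11), and define $\varrho,\mathbb E^*,R,\delta$ as in Appendix B. Under $\mathbb P^*$, the token $\mathrm{top}$ is uniform on the $N$ tokens.

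Let $\mathcal N$ be the set where $|\delta|\le\eta$ and $u_\tau-u_{\tau'}\ge1$ whenever $\tau$ ranks above $\tau'$. By admissibility, we can fix $\eta>0$ so small that $v_\tau-v_{\tau'}\ge c>0$ on $\mathcal N$ for all such pairs.

On $\mathcal N\cap\mathcal R$, every $v_\tau$ exceeds $\beta$. So the mean over $l$ of the margins (2) is at most
$$\sum_\tau\frac{a_\tau}\alpha v_\tau=v_{\rm top}-G,\qquad G=\sum_\tau\frac{a_\tau}\alpha(v_{\rm top}-v_\tau)\ge0 .$$
Jensen's inequality gives $\Omega\ge\mathcal L\varrho\,e^{-R-\delta_{\rm top}+G}$. Since $\mathbb E\Omega\le\mathcal L(1+C\mathcal L)$,
$$R+C\mathcal L\ge\log\mathbb E^*e^{-\delta_{\rm top}+G}\ge\max\Big\{\log\Big(\frac1N\sum_\tau e^{-\delta_\tau}\Big),\ \mathbb E^*G\Big\}.$$
If $|\delta|=\eta$, the first entry is at least a positive constant, because $\sum_\tau\delta_\tau=0$. If some gap $u_\tau-u_{\tau'}$ equals $1$, the second entry is at least a positive constant, by the sequences whose class-specific tokens are exactly $\tau$ and $\tau'$. Hence $R+C\mathcal L\ge c_1>0$ on $\partial\mathcal N\cap\mathcal R$.

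For a large number $\rho$, give the token of rank $k$ the value $\rho+w_k^*$ and the score $(k+1)\log\rho$, and set $\xi$, $V_0$ and $h$ to zero. As $\rho\to\infty$, the margins are $\rho+w^*_{\rm top}+o(1)$. So $\lambda=\rho+o(1)$, $R\to0$ and $\delta=0$. For large $\rho$, this point lies in $\mathcal G$ and in the interior of $\mathcal N$.

By Lemma 2(iii), every trajectory starting near this point stays in $\mathcal R$ and has its initialization in $\mathcal U$. If $\rho$ is large and the neighborhood is small, (6) gives
$$R(\sigma)+C\mathcal L(\sigma)\le R(0)+C/\lambda(0)+C\mathcal L(0)<c_1\qquad\text{for all }\sigma\ge0.$$
These trajectories never reach $\partial\mathcal N$, so their values remain separated in the prescribed order. By Theorem 1(a) and admissibility, limiting value differences vanish inside tiers and are positive from a higher tier to a lower one. Their tiering is therefore the prescribed ranking. ∎

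## D Invariant Subspace and Basin of Convergence

### D.1 Proposition 1 Proof

On $\mathcal U_0$, every background token has score zero and contributes zero to the logits. So $a_j$, $g$, $\psi$ and $\zeta_j$ do not depend on which background tokens were drawn. The last two gradients in (3) then vanish because $\mathbb E\nu=0$, and the first three do not involve $P_0$.

If also $\xi=0$, then $\psi=\psi^\circ$, so $\xi$ stays zero. In that case $\zeta_\tau=v_\tau$, $\bar\zeta=\bar v$ and $\Omega=(M-1)e^{-\bar v}$. Equations (3) and (4), written in the original time, give (1). All other components of the matrices stay zero. ∎

### D.2 Lemma 1 Proof

**Openness.** A trajectory from $\mathcal U$ eventually stays in $\mathcal R$, where $\mu-\lambda$ is bounded above by (6). Since $\lambda\to\infty$ and $\beta$ is bounded, it enters $\mathcal G$. By Lemma 2(iii), $\mathcal U$ is exactly the set of points whose trajectory meets the open set $\mathcal G$. So $\mathcal U$ is open.

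**Containment.** Start in $\mathcal U_0$. Then $V_0$ stays zero, and we must show that $\mathcal L\to0$. We use the original time $t$.

Each $v_\tau$ increases. By (3) and the identity in (8),
$$\frac d{dt}|\xi|^2=-2\eta_{OV}\mathbb E[g\,\psi^\top\bar\xi]\le0 .$$
Hence $\zeta_\tau=v_\tau+O(1)$, $\bar\zeta$ is bounded below, and $g\asymp e^{-\bar\zeta}$. Put $\alpha_\tau=me^{u_\tau}/(me^{u_\tau}+n)$. In every sequence $a_\tau\le\alpha_\tau$, with equality in sequences pure in $\tau$.

Suppose that some $v_\tau$ stays bounded. Pure sequences give $\dot v_\tau\ge c\alpha_\tau$, so $\int\alpha_\tau\,dt<\infty$. Since $g|\zeta_\tau-\bar\zeta|$ is bounded, we have $|\dot u_\tau|\le C\alpha_\tau$, and so $u_\tau$ converges to a finite limit. Then $\alpha_\tau$ has a positive limit, a contradiction. Thus every $v_\tau\to\infty$.

In every sequence containing $\tau$,
$$g(\zeta_\tau-\bar\zeta)\ge-Ce^{-\bar\zeta}(\bar\zeta-\zeta_\tau)_+\ge-Ce^{-v_\tau}.$$
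In a pure sequence $\bar\zeta=\alpha_\tau\zeta_\tau$, so for large $t$ the same quantity is at least $ce^{-v_\tau}(1-\alpha_\tau)v_\tau$. Therefore
$$\dot u_\tau\ge\alpha_\tau e^{-v_\tau}\big(c(1-\alpha_\tau)v_\tau-C\big).$$
For large $t$, the right side is positive whenever $u_\tau\le0$. So all scores are bounded below, and $\alpha\ge c$ in every sequence. By (2), all margins tend to infinity, and $\mathcal L\to0$. ∎
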